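\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{method}{Method}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An Exponential Gap Between Scalar and Componentwise Relaxation for Generalized Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
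Relaxed fixed-point and matrix-splitting methods for generalized absolute value equations (GAVEs) are usually analysed under conditions much stronger than unique solvability. Here their worst-case cost is studied on the whole class of GAVEs that are uniquely solvable for every right-hand side, in terms of a condition number $\kappa$. It is proved that every scalar relaxation of the maximum-based iteration needs $\exp(\Omega(\sqrt\kappa))\log(1/\varepsilon)$ steps to reduce the error by a factor $\varepsilon$. This holds for any number of stages, even if the parameters are chosen with knowledge of the solution. The bound extends to Picard, SOR-type and Anderson-accelerated splitting methods with residual-driven parameters, even if transposes and unlimited refactorization are allowed. A nested scalar scheme needs $\exp(O(\kappa))\log(1/\varepsilon)$ steps. In contrast, an explicit choice of one relaxation parameter per component converges for all data if and only if the GAVE is uniquely solvable for every right-hand side. It uses one factorization and $O(\kappa^2\log(\kappa/\varepsilon))$ solves in every dimension. The lower bounds rest on an orthogonal $P$-matrix that nearly attains Kellogg's eigenvalue bound while all its principal submatrices are polynomially conditioned.
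\end{abstract}

\noindent\textbf{Keywords:} Generalized absolute value equations; Maximum-based iteration; Relaxation; Lower bounds; $P$-matrices

\section{Introduction}\label{sec1}

Given $A,B\in\R^{n\times n}$ and $b\in\R^n$, the generalized absolute value equation (GAVE) \cite{Rohn} asks for a vector $x\in\R^n$ with
\begin{equation}\label{eq:GAVE}
F(x):=Ax-B|x|-b=0,
\end{equation}
where $|x|$ is taken componentwise. We call the pair $(A,B)$ \emph{regular} if \eqref{eq:GAVE} has exactly one solution for every $b$. Regular pairs play the role that non-singular matrices play for linear systems. They cover all linear complementarity problems (LCPs) with a $P$-matrix, and they have several exact characterizations \cite{WuShen,Survey}.

Many algorithms for \eqref{eq:GAVE} are fixed-point or splitting iterations tuned by a few scalars. Examples are the Picard iteration \cite{RHF}, the SOR-like iteration \cite{KeMa}, and the maximum-based iteration of Wu et al.\ \cite{WuHanLi}. Their steps are cheap, because one factorization serves for the whole run. Their convergence theorems, however, assume norm, spectral-radius or $H$-matrix conditions that are far stronger than regularity.

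Sengar et al.\ \cite{SKD} recently proposed the relaxed maximum-based normal $S$-iteration (RMNSI)
\begin{equation}\label{eq:RMNSI}
x\longmapsto T\bigl((1-\theta)x+\theta T(x)\bigr),\qquad
T(x)=(A+B)^{-1}\bigl(2B\max\{0,x\}+b\bigr).
\end{equation}
Their global theorem requires $2|(A+B)^{-1}B|$ to have spectral radius less than one, and their local theorem requires a solution without zero components. In their experiments a well-chosen $\theta$ often succeeds outside the global condition, and they name the adaptive choice of $\theta$ as a future task. This raises the question studied here: \emph{can relaxation, with the best possible parameters, solve every regular GAVE efficiently?}

Methods of other kinds are known to converge under regularity alone. They include descent methods for merit functions \cite{FP} and alternating projections, for which Alcantara and Lee \cite{AL} proved global convergence and a local linear rate. Interior-point methods have explicit iteration bounds \cite{ENV,MVV}, but these grow with $n$, and each step involves a new coefficient matrix. To our knowledge, no superpolynomial lower bound in a condition number was known for relaxation methods on regular GAVEs.

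For linear systems, such bounds are known for methods that do not use the transpose \cite{DEM}. Chen et al.\ \cite{CEMMU} showed that the cost is exponential in $1/\delta$ if the spectrum only avoids a sector of angle $\delta$. These results do not apply here, since a GAVE has $2^n$ linear pieces and all of them must be well conditioned. By Kellogg's theorem \cite{Kellogg}, the eigenvalues of a $P$-matrix of order $m\geq2$ make an angle greater than $\pi/m$ with the negative axis. Shifted cyclic matrices approach this bound, but their principal submatrices have inverses that are exponentially large in the reciprocal of the angle. The main step in this paper is a construction in which these inverses are only quadratically large.

Let $\kappa$ be the condition number of Definition~\ref{def:kappa}, and let $\varepsilon$ be the required error reduction. Our contributions are the following.
\begin{enumerate}
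\item Every scalar relaxation of $T$ needs $\exp(\Omega(\sqrt\kappa))\log(1/\varepsilon)$ evaluations on some regular GAVE, whatever its parameters and number of stages (Theorem~\ref{thm:lower1}). The same holds for splitting methods with scalar parameters (Theorem~\ref{thm:lower2}). These are the main results.
\item A nested scalar relaxation solves every regular GAVE with $\exp(O(\kappa))\lceil\log(1/\varepsilon)\rceil$ evaluations (Theorem~\ref{thm:nested}). Hence the worst-case cost of scalar relaxation is $\exp(\kappa^{\Theta(1)})$ per digit.
\item With one explicit parameter per component, $\lceil4\kappa^2\log(\kappa/\varepsilon)\rceil$ iterations suffice, each using two solves with one factorization (Theorem~\ref{thm:CRMI}). This method converges for all data exactly when $(A,B)$ is regular, and zero components of the solution do not affect the bound.
\end{enumerate}

Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} defines the methods. The upper bounds are proved in Section~\ref{sec4} and the lower bounds in Section~\ref{sec5}. Section~\ref{sec6} lists the conclusions and open questions.

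\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $x_+=\max\{0,x\}$, and $\boldsymbol e$ for the vector of ones. The median of three numbers is denoted by $\med$. The set $\DD[a,c]$ consists of the diagonal matrices with diagonal entries in $[a,c]$. A $P$-matrix is a real square matrix whose principal minors are all positive.

Whenever $C=A+B$ is non-singular, we put
\begin{equation*}
G=2C^{-1}B,\qquad J(D)=I-GD,\qquad r(x)=x-T(x).
\end{equation*}
Since $|x|=2x_+-x$, we have $T(x)=Gx_++C^{-1}b$ and $r(x)=C^{-1}F(x)$.

\begin{lemma}[\cite{WuShen}; see also {\cite[Theorem 7]{Survey}}]\label{lem:regular}
The pair $(A,B)$ is regular if and only if $A-BE$ is non-singular for every $E\in\DD[-1,1]$.
\end{lemma}

Because $CJ(D)=A-B(2D-I)$, regularity means that $C$ and all matrices $J(D)$ with $D\in\DD[0,1]$ are non-singular.

\begin{definition}\label{def:kappa}
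The \emph{condition number} of a regular pair is $\kappa=L/\ell$, where
\begin{equation*}
L=\max_{D\in\DD[0,1]}\|J(D)\|,\qquad \frac1\ell=\max_{D\in\DD[0,1]}\|J(D)^{-1}\|.
\end{equation*}
\end{definition}

Taking $D=0$ shows that $\ell\leq1\leq L$. The number $1/\ell$ is the error-bound constant of Chen and Xiang \cite{CX} and of Zamani and Hlad\'ik \cite{ZH}, written for the residual $r$.

\begin{lemma}\label{lem:secant}
For all $x,y\in\R^n$ there is $D\in\DD[0,1]$ with $r(x)-r(y)=J(D)(x-y)$. For a regular pair, it follows that $\ell\|x-y\|\leq\|r(x)-r(y)\|\leq L\|x-y\|$.
\end{lemma}

\begin{proof}
The difference quotients of $s\mapsto\max\{0,s\}$ lie in $[0,1]$. Hence $x_+-y_+=D(x-y)$ for some $D\in\DD[0,1]$.
\end{proof}

The next lemma is a form of \cite[Proposition 2.3]{ZH}. A \emph{vertex} is a diagonal matrix with diagonal entries in $\{0,1\}$.

\begin{lemma}\label{lem:vertex}
Suppose that $\det(I-X\Delta)>0$ for every vertex $\Delta$. Then, for each $D\in\DD[0,1]$, the inverse $(I-XD)^{-1}$ exists and is a convex combination of the matrices $(I-X\Delta)^{-1}$.
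\end{lemma}

\begin{proof}
The determinant and the adjugate of $I-XD$ are affine in each diagonal entry of $D$. They are therefore convex combinations, with the same weights, of their values at the vertices. Dividing the adjugate by the determinant proves the claim.
\end{proof}

Thus both maxima in Definition~\ref{def:kappa} are attained at vertices. There $GD$ is the local iteration matrix of $T$ that \cite{SKD} associates with a sign pattern.

\begin{lemma}[Bernstein's lemma \cite{Ransford}]\label{lem:bernstein}
Let $q$ be a complex polynomial of degree at most $K$ with $|q|\leq1$ on $[-1,1]$. Then $|q(z)|\leq\max_\pm|z\pm\sqrt{z^2-1}|^K\leq(2|z|+1)^K$ for all $z\in\mathbb C$.
\end{lemma}

\section{Scalar and componentwise relaxation for GAVE}\label{sec3}

We first describe two classes of methods with scalar parameters. In both, each step uses one evaluation of $T$ or $F$.

\begin{method}[Scalar relaxation]\label{method:relax}
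Given $x^{(0)}$, choose for $k=0,1,2,\ldots$ any vector
\begin{equation*}
x^{(k+1)}\in\operatorname{span}\bigl\{x^{(j)},\,T(x^{(j)}):0\leq j\leq k\bigr\}.
\end{equation*}
\end{method}

One RMNSI iteration \eqref{eq:RMNSI} consists of two such steps, and $\theta$ may change freely between iterations. The class also contains the Mann, Ishikawa and Halpern iterations, momentum methods, and Anderson acceleration \cite{WalkerNi} with unlimited memory.

To include matrix splittings, let $\mathfrak A(A,B)$ be the real algebra generated by $I$, by the diagonal, strictly lower triangular and strictly upper triangular parts of $A$ and of $B$, and by the transposes of these parts. By the Cayley--Hamilton theorem, it contains the inverse of each of its non-singular members.

\begin{method}[Splitting method with scalar parameters]\label{method:split}
Given $x^{(0)}$, compute
\begin{equation}\label{eq:split}
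x^{(k+1)}=x^{(0)}+\sum_{j=0}^kP_{kj}F(x^{(j)}),\qquad k=0,1,2,\ldots.
\end{equation}
The matrices $P_{kj}\in\mathfrak A(A,B)$ are selected by an arbitrary deterministic rule from $A$, $B$ and the residuals $F(x^{(0)}),\ldots,F(x^{(k)})$.
\end{method}

\begin{remark}
Method~\ref{method:split} contains every iteration $x\mapsto x-(M+\Omega)^{-1}F(x)$ in which $M$ is $A$, $A+B$, or a Jacobi, Gauss--Seidel, SOR, symmetric or skew-symmetric part of one of them, and $\Omega$ is a multiple of $I$ or of the diagonal of $M$. The choice $M=A$, $\Omega=0$ is the Picard iteration, and $M=A+B$ gives the iteration of \cite{WuHanLi} with such an $\Omega$. These steps may be alternated and combined affinely, with parameters that depend on all earlier residuals.
\end{remark}

We now give each component its own relaxation parameter.

\begin{method}[Componentwise relaxed maximum-based iteration, CRMI]\label{method:CRMI}
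Let $C$ be non-singular. Given $x^{(0)}$, set $t=1$. For $k=0,1,2,\ldots$, perform the following steps.
\begin{enumerate}
\item Put $r=r(x^{(k)})$ and $g=G\tr r$. Let $\Theta=\diag(\theta_i)$, where
\begin{equation*}
\theta_i=\med\{0,\;1-g_i/r_i,\;1\}\quad\text{if }r_i\neq0,\qquad \theta_i=0\quad\text{if }r_i=0.
\end{equation*}
\item Put $y=(I-t\Theta)x^{(k)}+t\Theta\,T(x^{(k)})$.
\item If $\|r(y)\|^2\leq\|r\|^2-t\|\Theta r\|^2$, set $x^{(k+1)}=y$. Otherwise, halve $t$ and return to step 2.
\end{enumerate}
\end{method}

The value of $t$ is carried over to the next iteration. Apart from halvings, an iteration needs one solve with $C\tr$ to find $g$ and one with $C$ to find $r(y)$. Both use the same factorization, so the cost matches that of an RMNSI iteration.

\section{Convergence analysis}\label{sec4}

We begin with CRMI. Its analysis is a quantitative form of the known criterion that $(A,B)$ is regular if and only if $|A\tr z|\leq|B\tr z|$ forces $z=0$; see \cite[Theorem 8]{Survey}.

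\begin{theorem}\label{thm:CRMI}
Let $C$ be non-singular. Then CRMI converges to a solution for every $b$ and every $x^{(0)}$ if and only if $(A,B)$ is regular. In that case $t$ is halved at most $\lceil2\log_2L\rceil$ times in the whole run, and, with $x^*$ denoting the solution,
\begin{align}
\|r(x^{(k+1)})\|^2&\leq\Bigl(1-\frac1{2\kappa^2}\Bigr)\|r(x^{(k)})\|^2,\label{eq:rate}\\
\|x^{(k)}-x^*\|&\leq\kappa\,e^{-k/(4\kappa^2)}\|x^{(0)}-x^*\|.\label{eq:error}
\end{align}
\end{theorem}

\begin{proof}
Fix an iteration and put $d=\Theta r$, so that $y=x^{(k)}-td$. Then $d_i=\med\{0,r_i,r_i-g_i\}$ is the point nearest to zero in the interval with endpoints $r_i$ and $r_i-g_i$. As $D_{ii}$ runs through $[0,1]$, the number $(J(D)\tr r)_i=r_i-D_{ii}g_i$ runs through the same interval. Hence $d=J(D_0)\tr r$ for some $D_0\in\DD[0,1]$, and
\begin{equation}\label{eq:descent}
r\tr J(D)d\geq\|d\|^2\qquad\text{for every }D\in\DD[0,1].
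\end{equation}

Let $(A,B)$ be regular. By Lemma~\ref{lem:secant}, $r(y)=r-tJ(D)d$ for some $D\in\DD[0,1]$. Therefore \eqref{eq:descent} gives
\begin{equation*}
\|r(y)\|^2\leq\|r\|^2-2t\|d\|^2+t^2L^2\|d\|^2.
\end{equation*}
The test in step 3 is thus passed whenever $t\leq L^{-2}$. This bounds the number of halvings and shows that $t\geq1/(2L^2)$ throughout. Moreover, $\|d\|=\|J(D_0)\tr r\|\geq\ell\|r\|$. Inserting both estimates into the test yields \eqref{eq:rate}, and Lemma~\ref{lem:secant} then gives \eqref{eq:error}.

If $(A,B)$ is not regular, then $J(D)\tr z=0$ for some $D\in\DD[0,1]$ and some $z\neq0$. Take $x^{(0)}=0$ and $b=-Cz$, so that $r=z$. By \eqref{eq:descent}, $d=0$. All iterates are then equal to $0$, which is not a solution.
\end{proof}

For complementarity problems no factorization is needed.

\begin{corollary}
Let $M$ be a $P$-matrix, and let $z^*$ solve the LCP $z\geq0$, $Mz+q\geq0$, $z\tr(Mz+q)=0$. Define $\ell$ and $\kappa$ from $J(D)=I-D+MD$. For $0<\varepsilon\leq1/2$, a vector $z\geq0$ with $\|z-z^*\|\leq\varepsilon\|q\|/\ell$ can be found with $O(\kappa^2\log(1/\varepsilon))$ products with $M$ and $M\tr$.
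\end{corollary}

\begin{proof}
Take $A=(I+M)/2$, $B=(I-M)/2$ and $b=-q$. Then $C=I$ and $G=I-M$, and the pair is regular by Lemma~\ref{lem:vertex}. The equation $r(x)=0$ reads $Mx_++q=x_+-x$, so $z^*=x^*_+$. Start from $x^{(0)}=0$, where $r=q$, and apply \eqref{eq:rate} together with $\|x_+-x^*_+\|\leq\|r(x)\|/\ell$.
\end{proof}

\begin{remark}\label{rem:safeguard}
Estimates \eqref{eq:rate} and \eqref{eq:error} remain true if $x^{(k+1)}$ is replaced by any vector whose residual norm is at most $\|r(y)\|$. CRMI can therefore safeguard RMNSI, or any other iteration, on all regular GAVEs.
\end{remark}

The following standard chain construction (compare \cite{NY}) shows that the dependence on $\kappa$ is optimal up to a square.

\begin{example}\label{ex:chain}
Let $0<\gamma<1$, $C=I$ and $b=(1,0,\ldots,0)\tr$, and let $G$ be $\gamma$ times the lower shift matrix. Then $\kappa\leq\bar\kappa:=(1+\gamma)/(1-\gamma)$ and $x_i^*=\gamma^{i-1}$. A vector formed from $b$ by linear combinations, diagonal scalings and $k$ products with $G$ or $G\tr$ vanishes beyond its first $k+1$ components. For large $n$, its relative error is at least $\gamma^{k+1}/2$. Such methods therefore need $\Omega(\bar\kappa\log(1/\varepsilon))$ products as $\gamma\to1$ and $\varepsilon\to0$.
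\end{example}

Scalar relaxation can also solve every regular GAVE. The scheme below is the classical continuation argument \cite{OR}, with two inner steps at each level.

\begin{theorem}\label{thm:nested}
For each $\bar\kappa\geq1$ there is a scheme with constant coefficients, belonging to both Method~\ref{method:relax} and Method~\ref{method:split}, with the following property. On every regular GAVE with $\kappa\leq\bar\kappa$, and for every $\varepsilon\in(0,1)$, it reduces the error by the factor $\varepsilon$ within $2^{10\bar\kappa+2}\lceil\log_4(1/\varepsilon)\rceil$ evaluations of $T$.
\end{theorem}

\begin{proof}
Let $\nu=\lceil10\bar\kappa\rceil$ and $S(x)=(T(x)-x^{(0)})/\nu$. For $0\leq j\leq\nu$, the equation $x=c+jS(x)$ is a GAVE in which $G$ is replaced by $(j/\nu)G$. The matrices $I-(j/\nu)GD$ are among the $J(D)$. By Lemmas~\ref{lem:regular} and \ref{lem:secant}, the equation has a unique solution $z_j(c)$, and $z_j$ is $(1/\ell)$-Lipschitz. Note that $z_\nu(x^{(0)})=x^*$.

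Define $\Phi_0(x,c)=c$ and, for $j\geq1$,
\begin{equation*}
\Phi_j(x,c)=\Psi(\Psi(x)),\qquad\text{where }\Psi(x)=\Phi_{j-1}\bigl(x,\,c+S(x)\bigr).
\end{equation*}
We claim that $\|\Phi_j(x,c)-z_j(c)\|\leq\frac14\|x-z_j(c)\|$. This is clear for $j=0$. Assume it for $j-1$, and put $z=z_j(c)$ and $w=z_{j-1}(c+S(x))$. Since $z=z_{j-1}(c+S(z))$ and $\|G\|\leq1+L\leq2L$,
\begin{equation*}
\|w-z\|\leq\frac{2L}{\nu\ell}\|x-z\|\leq\frac15\|x-z\|.
\end{equation*}
Consequently,
\begin{equation*}
\|\Psi(x)-z\|\leq\tfrac14\|x-w\|+\|w-z\|\leq\bigl(\tfrac14\cdot\tfrac65+\tfrac15\bigr)\|x-z\|=\tfrac12\|x-z\|,
\end{equation*}
which proves the claim.

The scheme iterates $x\mapsto\Phi_\nu(x,x^{(0)})$. One application uses $2^{\nu+1}-2$ evaluations of $T$. Every point produced is an affine combination, with constant coefficients, of $x^{(0)}$ and earlier values $T(x)=x-C^{-1}F(x)$. So the scheme lies in both classes.
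\end{proof}

\section{Lower bounds for scalar parameters}\label{sec5}

This section shows that the exponential cost in Theorem~\ref{thm:nested} cannot be avoided. We first construct a well-conditioned $P$-matrix with an eigenvalue close to the negative axis. We then use it to build a matrix whose spectrum confines the point $1$ to a narrow channel, and finally embed that matrix in two GAVEs.

It is known that Cauchy matrices with interlacing nodes can be diagonally scaled to orthogonal matrices; see \cite{Fasino}. We need the following trigonometric consequence.

\begin{lemma}\label{lem:cauchy}
Let $\gamma_1<\alpha_1<\gamma_2<\cdots<\gamma_\nu<\alpha_\nu<\gamma_1+\pi$, and let $\Gamma_{jk}=1/\sin(\alpha_j-\gamma_k)$. Then $\|\Gamma u\|\geq\|u\|$ for all $u\in\R^\nu$.
\end{lemma}

\begin{proof}
The function $h(\tau)=\prod_k\sin(\tau-\gamma_k)/\sin(\tau-\alpha_k)$ has period $\pi$ and is bounded as $|\im\tau|\to\infty$. Modulo $\pi$, its poles are the $\alpha_j$. They are simple, with residues
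\begin{equation*}
a_j=\sin(\alpha_j-\gamma_j)\prod_{k\neq j}\frac{\sin(\alpha_j-\gamma_k)}{\sin(\alpha_j-\alpha_k)}.
\end{equation*}
By interlacing, every factor is positive. Liouville's theorem gives $h(\tau)=c+\sum_ja_j\cot(\tau-\alpha_j)$ for a constant $c$. For $k\neq l$ we obtain
\begin{equation*}
0=h(\gamma_l)-h(\gamma_k)=\sum_ja_j\bigl(\cot(\alpha_j-\gamma_k)-\cot(\alpha_j-\gamma_l)\bigr)
=\sin(\gamma_k-\gamma_l)\sum_ja_j\Gamma_{jk}\Gamma_{jl}.
\end{equation*}
Hence $\Gamma\tr\diag(a_j)\Gamma$ is diagonal. Its diagonal entries are at least $a:=\sum_ja_j$, because $|\Gamma_{jk}|\geq1$. Therefore
$a\|\Gamma u\|^2\geq u\tr\Gamma\tr\diag(a_j)\Gamma u\geq a\|u\|^2$.
\end{proof}

From now on, $m\geq32$ is an integer and $\beta=1-1/m$. Define $Q\in\R^{m\times m}$ by
\begin{equation}\label{eq:Q}
Q_{jk}=\frac{\sin\bigl(\pi(j-k+\beta)\bigr)}{m\sin\bigl(\pi(j-k+\beta)/m\bigr)},\qquad 1\leq j,k\leq m.
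\end{equation}
This matrix shifts the equispaced samples of a trigonometric polynomial by the fraction $\beta$ of a grid step.

\begin{lemma}\label{lem:Q}
The matrix $Q$ has the following properties.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item It is orthogonal, and $e^{\ii\pi\beta^2}$ is one of its eigenvalues.
\item It is a $P$-matrix, and each principal submatrix satisfies $\|Q_{SS}^{-1}\|\leq m^2/2$.
\item $\|(I-D+QD)^{-1}\|\leq m^2$ for every $D\in\DD[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $l$ run from $-(m-1)/2$ to $(m-1)/2$ in unit steps. The vectors $f_l=m^{-1/2}(e^{2\pi\ii lj/m})_{j=1}^m$ are orthonormal, and summing a geometric series gives
\begin{equation}\label{eq:Qspec}
Q=\sum_le^{2\pi\ii l\beta/m}f_lf_l^*.
\end{equation}
Thus $Q$ is unitary as well as real. The index $l=(m-1)/2$ gives the stated eigenvalue.

(ii) For the moment, let $\beta\in(0,1)$ be arbitrary in \eqref{eq:Q} and \eqref{eq:Qspec}. For an index set $S$, the points $\gamma_j=\pi j/m$ and $\alpha_j=\pi(j+\beta)/m$, $j\in S$, interlace as in Lemma~\ref{lem:cauchy}, and
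\begin{equation*}
Q_{jk}=\frac{\sin\pi\beta}{m}\,(-1)^j\,\Gamma_{jk}\,(-1)^k,\qquad j,k\in S.
\end{equation*}
Hence $Q_{SS}$ is non-singular, with $\|Q_{SS}^{-1}\|\leq m/\sin\pi\beta$. By \eqref{eq:Qspec}, $Q\to I$ as $\beta\to0$. Continuity then gives $\det Q_{SS}>0$ for all $\beta\in(0,1)$. For $\beta=1-1/m$ we have $\sin\pi\beta\geq2/m$, which proves (ii).

(iii) Let $D$ be a vertex with support $S$. Then $\det(I-D+QD)=\det Q_{SS}>0$. If $y=(I-D+QD)x$, then $y_S=Q_{SS}x_S$ and $y_{S^c}=x_{S^c}+Q_{S^cS}x_S$. Since $\|Q\|=1$,
\begin{equation*}
\|x\|^2\leq\bigl((m^2/2)^2+(1+m^2/2)^2\bigr)\|y\|^2\leq m^4\|y\|^2.
\end{equation*}
Lemma~\ref{lem:vertex}, with $X=I-Q$, extends this bound to $\DD[0,1]$.
\end{proof}

The eigenvalue in (i) makes an angle less than $2\pi/m$ with the negative axis, so Kellogg's bound is attained up to a factor of two. We next move this eigenvalue by a family of M\"obius transformations. For $s\in[\frac12,\frac32]$, put
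\begin{equation*}
Y(s)=\Bigl(\frac12+\frac s5\Bigr)I+\Bigl(\frac12-\frac s5\Bigr)Q,\qquad H(s)=\frac15Y(s)^{-1}(I-Q).
\end{equation*}
Since $\frac12+\frac s5>\frac12-\frac s5>0$, the matrix $Y(s)$ is non-singular and $\|Y(s)\|\leq1$.

\begin{lemma}\label{lem:Hs}
There are a number $\delta\in(0,8/m]$ and a unit vector $u\in\R^m$ such that, for all $s\in[\frac12,\frac32]$,
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\|H(s)\|\leq2$;
\item $\|(I-H(s)E)^{-1}\|\leq m^2$ for every $E\in\DD[-1,2]$;
\item $\|p(H(s))u\|=|p(\lambda_s)|$ for every real polynomial $p$, where $\lambda_s=1/(s+\ii\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $H(s)$ is normal, with the eigenvectors $f_l$. An eigenvalue $1$ of $Q$ becomes $0$, and an eigenvalue $e^{\ii\psi}\neq1$ becomes
\begin{equation*}
\bigl(s+\tfrac52\,\ii\cot(\psi/2)\bigr)^{-1}.
\end{equation*}
This has modulus at most $1/s\leq2$, which proves (i).

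Take $\delta=\frac52\cot(\pi\beta^2/2)$. Since $0<1-\beta^2<2/m$ and $m\geq32$, we have $0<\delta\leq\frac52\tan(\pi/m)\leq8/m$. Let $f=f_{(m-1)/2}$ and $u=(f+\bar f)/\sqrt2$. The vectors $f$ and $\bar f$ are orthonormal eigenvectors of $H(s)$ for $\lambda_s$ and $\bar\lambda_s$, so (iii) holds.

For (ii), put $D=\frac12I+\frac15(E-sI)$, which lies in $\DD[0,1]$. Then
\begin{equation*}
I-D+QD=Y(s)-\tfrac15(I-Q)E=Y(s)\bigl(I-H(s)E\bigr).
\end{equation*}
Thus $(I-H(s)E)^{-1}=(I-D+QD)^{-1}Y(s)$, and Lemma~\ref{lem:Q}(iii) applies.
\end{proof}

The arcs $\{\lambda_s\}$ and $\{\bar\lambda_s\}$ pass on either side of $1$, at distance about $\delta$. A polynomial of moderate degree cannot be small on both arcs and large at $1$. This is a standard harmonic-measure effect, and \cite{CEMMU} gives sharp estimates for sectors. We include a direct proof for our arcs.

\begin{lemma}\label{lem:channel}
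Let $0<\delta\leq1/4$. Every real polynomial $p$ of degree at most $K$ satisfies
\begin{equation*}
|p(1)|\leq\Lambda\max_{1/2\leq s\leq3/2}|p(\lambda_s)|,\qquad\text{where }\log_2\Lambda=16Ke^{-1/(2\delta)}.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that the maximum equals $1$. Let $\varphi(\tau)=p(1/\tau)$ on the rectangle $|\re\tau-1|\leq\frac12$, $|\im\tau|\leq\delta$, where $\frac12\leq|\tau|\leq2$. Since $p$ is real, $|\varphi|\leq1$ on both horizontal sides.

The polynomial $\tau^K\varphi(\tau)$ has degree at most $K$ and modulus at most $2^K$ on the upper side. The substitution $z=2(\tau-1-\ii\delta)$ maps this side onto $[-1,1]$ and the rectangle into the disc $|z|\leq\sqrt2$. By Lemma~\ref{lem:bernstein}, $|\tau^K\varphi(\tau)|\leq8^K$ on the rectangle. Hence $|\varphi|\leq16^K$ there.

The harmonic function
\begin{equation*}
h(\tau)=\frac{\cosh\bigl((\re\tau-1)/\delta\bigr)\cos(\im\tau/\delta)}{\cosh\bigl(1/(2\delta)\bigr)\cos1}
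\end{equation*}
is positive on the rectangle and at least $1$ on its vertical sides. The subharmonic function $\log_2|\varphi|-4Kh$ is therefore non-positive on the boundary, and hence at $\tau=1$. It remains to note that $h(1)\leq4e^{-1/(2\delta)}$.
\end{proof}

For the rest of the section, fix $\varepsilon\in(0,1)$ and an integer $K$ with
\begin{equation}\label{eq:K}
0\leq K<\frac1{16}\,e^{m/16}\log_2\frac1\varepsilon.
\end{equation}
The next proof uses the duality argument known from worst-case GMRES for normal matrices \cite{GG}.

\begin{lemma}\label{lem:H}
Let $N=m(K+2)$. There are $H\in\R^{N\times N}$ and a unit vector $v\in\R^N$ such that
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\|H\|\leq2$, and $\|(I-HE)^{-1}\|\leq m^2$ for every $E\in\DD[-1,2]$;
\item $\|p(H)v\|>\varepsilon$ for every real polynomial $p$ of degree at most $K$ with $p(1)=1$.
\end{enumerate}
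\end{lemma}

\begin{proof}
Take $\delta$ and $u$ from Lemma~\ref{lem:Hs}. Then $\delta\leq8/m\leq1/4$, and \eqref{eq:K} gives $\Lambda<1/\varepsilon$.

On the $(K+1)$-dimensional space of real polynomials of degree at most $K$, consider the functionals $p\mapsto\re(\zeta p(\lambda_s))$ with $|\zeta|=1$ and $s\in[\frac12,\frac32]$. Their convex hull is compact and has the support function $\max_s|p(\lambda_s)|$. By Lemma~\ref{lem:channel} and the separation theorem, it contains the functional $p\mapsto p(1)/\Lambda$. Carath\'eodory's theorem provides points $s_j$, unimodular numbers $\zeta_j$ and weights $w_j\geq0$ with sum $1$ such that, for all these $p$,
\begin{equation*}
\frac{p(1)}\Lambda=\sum_{j=1}^{K+2}w_j\re\bigl(\zeta_jp(\lambda_{s_j})\bigr)\leq\Bigl(\sum_{j=1}^{K+2}w_j|p(\lambda_{s_j})|^2\Bigr)^{1/2}.
\end{equation*}
Let $H$ be block diagonal with the blocks $H(s_j)$, and let $v$ have the blocks $\sqrt{w_j}\,u$. By Lemma~\ref{lem:Hs}, statement (i) holds and the right-hand side above equals $\|p(H)v\|$.
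\end{proof}

Two observations will be used in both main theorems. First, define
\begin{equation*}
\KK_k=\{p(H)v:\ p\text{ real},\ \deg p\leq k,\ p(1)=0\}.
\end{equation*}
These subspaces increase with $k$. They satisfy $(I-H)v\in\KK_1$ and $H\KK_k\subseteq\KK_{k+1}$, and Lemma~\ref{lem:H}(ii) states that
\begin{equation}\label{eq:far}
\|v+\xi\|>\varepsilon\qquad\text{for all }\xi\in\KK_K.
\end{equation}
Second, suppose that $G=XY$ with $\|X\|\|Y\|\leq4$. Then $L\leq5$, and $J(D)^{-1}=I+X(I-YDX)^{-1}YD$ whenever the inverse on the right exists. If it exists for all $D\in\DD[0,1]$, the pair is regular and
\begin{equation}\label{eq:kappa}
\kappa\leq5\Bigl(1+4\max_{D\in\DD[0,1]}\|(I-YDX)^{-1}\|\Bigr).
\end{equation}

\begin{theorem}\label{thm:lower1}
Let $m\geq32$ and $\varepsilon\in(0,1)$, and let $K$ satisfy \eqref{eq:K}. There is a regular GAVE of order $2m(K+2)$ with $\kappa\leq21m^2$ on which every sequence generated by Method~\ref{method:relax} from $x^{(0)}=0$ satisfies
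\begin{equation}\label{eq:stall}
\|x^{(k)}-x^*\|>\varepsilon\,\|x^{(0)}-x^*\|,\qquad k=0,1,\ldots,K.
\end{equation}
\end{theorem}

\begin{proof}
Take $H$ and $v$ from Lemma~\ref{lem:H}, and set
\begin{equation*}
U=\begin{pmatrix}I_N\\-I_N\end{pmatrix},\qquad B=\tfrac12UHU\tr,\qquad A=I-B,\qquad b=U(I-H)v.
\end{equation*}
Then $C=I$ and $G=XY$, where $X=U$, $Y=HU\tr$ and $\|X\|\|Y\|\leq4$. For $D=\diag(D_1,D_2)\in\DD[0,1]$ we have $YDX=H(D_1+D_2)$, with $D_1+D_2\in\DD[0,2]$. By Lemma~\ref{lem:H}(i) and \eqref{eq:kappa}, the pair is regular and $\kappa\leq5(1+4m^2)\leq21m^2$.

Since $U\tr(U\xi)_+=\xi_+-(-\xi)_+=\xi$, the operator $T$ is affine on the whole range of $U$:
\begin{equation*}
T(U\xi)=U\bigl(H\xi+(I-H)v\bigr),\qquad\xi\in\R^N.
\end{equation*}
Hence $x^*=Uv$, and $T$ maps $U\KK_k$ into $U\KK_{k+1}$. By induction, $x^{(k)}=U\xi^{(k)}$ with $\xi^{(k)}\in\KK_k$. For $k\leq K$, inequality \eqref{eq:far} gives
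\begin{equation*}
\|x^{(k)}-x^*\|=\sqrt2\,\|v-\xi^{(k)}\|>\sqrt2\,\varepsilon=\varepsilon\|x^{(0)}-x^*\|.\qedhere
\end{equation*}
\end{proof}

On this instance a single solve with $A$ would find the solution. The second construction removes every shortcut of that kind which Method~\ref{method:split} could use.

\begin{theorem}\label{thm:lower2}
Let $m\geq32$ and $\varepsilon\in(0,1)$, and let $K$ satisfy \eqref{eq:K}. There is a regular pair $(A,B)$ of order $8m(K+2)$ with $\kappa\leq81m^2$ and the following property. For every rule in Method~\ref{method:split}, there are $b$ and $x^{(0)}$ for which \eqref{eq:stall} holds.
\end{theorem}

\begin{proof}
\emph{Construction.} Take $H$ and $v$ from Lemma~\ref{lem:H}. Let $H_1=H$, $H_2=I_N$ and $Z_i=(4I-H_iH_i\tr)^{1/2}$. With blocks of order $N$, define
\begin{equation*}
V\tr=(I,\ I,\ 0,\ 0),\qquad W_i\tr=\tfrac12(H_i,\ -H_i,\ Z_i,\ Z_i),\qquad\Sigma_0=\diag(I,-I,I,-I).
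\end{equation*}
Direct multiplication gives
\begin{equation}\label{eq:VW}
V\tr V=W_i\tr W_i=2I,\qquad W_i\tr V=0,\qquad W_i\tr\Sigma_0W_i=0,\qquad W_i\tr\Sigma_0V=H_i.
\end{equation}
Set
\begin{equation*}
A=I_{8N},\qquad B=\begin{pmatrix}0&VW_2\tr\\VW_1\tr&0\end{pmatrix},\qquad\Sigma=\diag(\Sigma_0,\Sigma_0).
\end{equation*}

\emph{Condition number.} By \eqref{eq:VW}, $B^2=0$. Hence $C^{-1}=I-B$ and $G=2B=XY$, where
\begin{equation*}
X=\begin{pmatrix}V&0\\0&V\end{pmatrix},\qquad Y=2\begin{pmatrix}0&W_2\tr\\W_1\tr&0\end{pmatrix},\qquad\|X\|\|Y\|=4.
\end{equation*}
For $D=\diag(D_1,\ldots,D_8)\in\DD[0,1]$, put $E_1=D_1-D_2$ and $E_2=D_5-D_6$. Both lie in $\DD[-1,1]$. The system $(I-YDX)a=c$ reads
\begin{equation*}
a_1-E_2a_2=c_1,\qquad a_2-HE_1a_1=c_2.
\end{equation*}
Eliminating $a_1$ gives $(I-HE_1E_2)a_2=c_2+HE_1c_1$, with $E_1E_2\in\DD[-1,1]$. By Lemma~\ref{lem:H}(i), $\|a_2\|\leq\sqrt5\,m^2\|c\|$. Therefore $\|a\|\leq\|c\|+\sqrt2\,\|a_2\|\leq4m^2\|c\|$. By \eqref{eq:kappa}, the pair is regular and $\kappa\leq5(1+16m^2)\leq81m^2$.

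\emph{Invariant subspaces.} Let $\mathcal S_k$ be the space of all vectors
\begin{equation*}
z=(V\xi_1+W_1\eta_1,\ V\xi_2+W_2\eta_2),\qquad\xi_1,\xi_2,\eta_1,\eta_2\in\KK_k.
\end{equation*}
The diagonal of $B$ is zero, and its strictly triangular parts $B_{\rm lo}$ and $B_{\rm up}$ consist of its two off-diagonal blocks. From \eqref{eq:VW},
\begin{gather*}
B_{\rm lo}z=(0,\,2V\eta_1),\qquad B_{\rm up}z=(2V\eta_2,\,0),\\
B_{\rm lo}\tr z=(2W_1\xi_2,\,0),\qquad B_{\rm up}\tr z=(0,\,2W_2\xi_1),\qquad
B\Sigma z=(V\xi_2,\,VH\xi_1).
\end{gather*}
Thus every member of $\mathfrak A(A,B)$ maps $\mathcal S_k$ into itself, and $I-B\Sigma$ maps $\mathcal S_k$ into $\mathcal S_{k+1}$.

\emph{A linear run.} Apply the given rule for $K$ steps with $F$ replaced by $\widehat F(z)=(I-B\Sigma)z$, starting from $z^{(0)}=(Vv,Vv)$. Call the iterates $z^{(k)}$. We have $\widehat F(z^{(0)})=(0,V(I-H)v)\in\mathcal S_1$. By \eqref{eq:split} and induction,
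\begin{equation*}
z^{(k)}\in z^{(0)}+\mathcal S_k,\qquad\widehat F(z^{(k)})\in\mathcal S_{k+1}.
\end{equation*}
The range of $V$ is orthogonal to the ranges of $W_1$ and $W_2$. So for $k\leq K$ there are $\xi_1,\xi_2\in\KK_k$ such that, by \eqref{eq:far},
\begin{equation}\label{eq:linearrun}
\|z^{(k)}\|^2\geq2\|v+\xi_1\|^2+2\|v+\xi_2\|^2>4\varepsilon^2=\varepsilon^2\|z^{(0)}\|^2.
\end{equation}

\emph{The actual run.} Choose $R>\max_{k\leq K}\|z^{(k)}\|$, and set
\begin{equation*}
x^*=R\,\Sigma\boldsymbol e,\qquad b=x^*-B|x^*|,\qquad x^{(0)}=x^*+z^{(0)}.
\end{equation*}
Each vector $x^*+z^{(k)}$ with $k\leq K$ has the sign pattern $\Sigma$, so $F(x^*+z^{(k)})=\widehat F(z^{(k)})$. By induction, the rule receives the same residuals as in the linear run and produces $x^{(k)}=x^*+z^{(k)}$. Now \eqref{eq:linearrun} is \eqref{eq:stall}.
\end{proof}

Combining these theorems with Section~\ref{sec4} gives the gap announced in the title.

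\begin{corollary}\label{cor:gap}
Let $\bar\kappa\geq288^2$ and $\varepsilon\in(0,1)$. Consider the number of steps needed to reduce the error by the factor $\varepsilon$, in the worst case over all regular GAVEs with $\kappa\leq\bar\kappa$ and all initial vectors. For the best scheme in Method~\ref{method:relax}, and likewise in Method~\ref{method:split}, this number lies between
\begin{equation*}
\frac1{18}\,e^{\sqrt{\bar\kappa}/144}\log_2\frac1\varepsilon
\qquad\text{and}\qquad
2^{10\bar\kappa+2}\Bigl\lceil\log_4\frac1\varepsilon\Bigr\rceil.
\end{equation*}
For CRMI it is at most $\lceil4\bar\kappa^2\log(\bar\kappa/\varepsilon)\rceil$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:lower1} and \ref{thm:lower2} with $m=\lfloor\sqrt{\bar\kappa}/9\rfloor$ and the largest $K$ allowed by \eqref{eq:K}, and note that $16e^{1/16}<18$. The upper bounds are Theorems~\ref{thm:nested} and \ref{thm:CRMI}.
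\end{proof}

\begin{remark}
For $\varepsilon=1/2$ and the largest $K$, the instances have order $n$ and $\kappa=O(\log^2n)$. Methods with scalar parameters then need $\Omega(n/\log n)$ steps to halve the error, while CRMI needs $O(\log^4n\,\log\log n)$.
\end{remark}

\begin{remark}
The matrix $B$ is singular in both theorems, but the obstruction also occurs for $B=I$. For even $m$, formula \eqref{eq:Qspec} shows that $1$ is not an eigenvalue of $Q$, so $H$ is non-singular. The pair $A=2H^{-1}-I$, $B=I$ has $G=H$ and $\kappa\leq3m^2$. On the positive orthant, $T$ is affine with matrix $H$. Taking $x^*=R\boldsymbol e$ and $x^{(0)}=x^*+v$, with $R$ large as above, gives \eqref{eq:stall} for every rule in which all $P_{kj}$ are scalar multiples of $C^{-1}$.
\end{remark}

\section{Conclusions and future directions}\label{sec6}

We have studied the worst-case cost of relaxation on the full class of uniquely solvable GAVEs, in exact arithmetic. The findings are as follows.
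\begin{enumerate}
\item No choice of scalar relaxation parameters, adaptive or not, makes the maximum-based iteration polynomial in $\kappa$. Additional stages, classical splittings and transposed solves do not help in the worst case.
\item One parameter per component gives a bound quadratic in $\kappa$, up to a logarithm, at the cost per iteration of RMNSI. The only hypothesis is unique solvability for every right-hand side, and this hypothesis is necessary.
\end{enumerate}

The exact exponents remain open. For scalar parameters the cost lies between $\exp(\Omega(\sqrt\kappa))$ and $\exp(O(\kappa))$. For componentwise methods there is a gap between $\kappa$ in Example~\ref{ex:chain} and $\kappa^2$ in Theorem~\ref{thm:CRMI}. Theorem~\ref{thm:lower2} does not cover auxiliary matrices outside $\mathfrak A(A,B)$, nor Newton-type methods whose matrices depend on the current sign pattern. It would also be interesting to know whether componentwise relaxation can be polynomial in $\kappa$, independently of $n$, without the transposed solve.

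\end{document}
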